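\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{One-sided concentration near the mean\\ for polynomials of log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a polynomial of degree at most $d$ in a random vector, of any dimension, with a log-concave p.d.f., and let $EX=0$ and $EX^2=1$. The infimum of $P(0<X<\de)$ over all such $X$ is determined up to a factor polynomial in $d$, uniformly in $\de>0$. In particular, it equals $e^{O(d^{1/3})}\,\de/(e^{3d}+e^{2d}\de)$. The p.d.f.\ of $X$ is also bounded from below at every quantile. For quantile levels between $e^{-d}$ and $1-e^{-d}$, this bound is optimal up to a universal constant factor.
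\end{abstract}

\noindent\emph{Keywords:} log-concave distributions; probability inequalities; polynomials; localization.\\
\emph{MSC:} 60E15, 26D05, 42C05, 52A40.

\section{Summary and discussion}

For a natural number $d$, let $L_d$ be the set of random variables (r.v.'s) $X=Q(Y)$ with $EX=0$ and $EX^2=1$, where $Y$ is a random vector in some $\R^n$ with a log-concave p.d.f.\ and $Q$ is a real polynomial of degree at most $d$. The dimension $n$ is not restricted. In particular, $L_1$ consists of the standardized r.v.'s with log-concave p.d.f.'s. Pinelis \cite{pinelis} proved that
\begin{equation}\label{eq:pin}
P(0<X<\de)\ge\frac{\de}{72(1+4.19\,\de)}\qquad\text{for all }X\in L_1\text{ and }\de>0.
\end{equation}
We show that a bound of the same form, $\de/(A+B\de)$, holds on every $L_d$, and we find how small $A$ and $B$ can be, up to powers of $d$.

Write $d=2k-1+\al$, where $k$ is natural and $\al\in\{0,1\}$. For $T\in(0,\infty]$, let $\xi_d(T)$ be the largest zero of the orthogonal polynomial of degree $k$ for the weight $x^\al e^{-x}$ on $(0,T)$. Put
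\begin{equation}\label{eq:def}
\xi_d:=\xi_d(\infty),\qquad \eta_d:=\max_{1\le T<\infty}\Big(2\xi_d(T)-\frac T2\Big),
\end{equation}
so that $\xi_d$ is the largest zero of a Laguerre polynomial. Throughout, $c$ and $C$ stand for positive universal constants, not necessarily the same at each occurrence.

\begin{theorem}\label{th:1}
For every natural $d$ and every real $\de>0$,
\begin{equation}\label{eq:main}
c\,d^{-8}p_d(\de)\le\inf_{X\in L_d}P(0<X<\de)\le C\,d^{5/2}p_d(\de),
\quad\text{where}\quad p_d(\de):=\frac{\de}{e^{\eta_d}+e^{\xi_d}\de}.
\end{equation}
Moreover,
\begin{equation}\label{eq:asymp}
2d-Cd^{1/3}\le\xi_d\le2d,\qquad 3d-Cd^{1/3}\le\eta_d\le3d.
\end{equation}
\end{theorem}

So, up to subexponential factors, the infimum is $\de e^{-3d}$ for $\de\le e^d$ and $e^{-2d}$ for $\de\ge e^d$. The upper bound in \eqref{eq:main} comes from two explicit examples with $n=1$. In one of them $Y$ is exponential. In the other, $Y$ is an exponential r.v.\ conditioned not to exceed a maximizer $T$ in \eqref{eq:def}.

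Each $X\in L_d$ has a p.d.f., because the gradient of a nonconstant polynomial is nonzero almost everywhere. We use the version
\[
f_X(t):=\liminf_{\de\downarrow0}\frac{P(t<X<t+\de)}\de .
\]
The proof of Theorem~\ref{th:1} also yields

\begin{corollary}\label{cor:1}
For every natural $d$,
\[
c\,d^{-5}e^{-\eta_d}\le\inf_{X\in L_d}f_X(0)\le C\,d^{5/2}e^{-\eta_d}.
\]
\end{corollary}

These quantities are exponentially small because the mean of $X$ can be an extreme quantile. At a quantile of a fixed level, the dependence on $d$ is only polynomial, and we can find its exact order. Let
\[
u_X(t):=\min\big(P(X<t),\,P(X>t)\big),\qquad J(u):=u\sqrt{\ln(1/u)},\qquad J(0):=0.
\]

\begin{theorem}\label{th:2}
Let $d$ be a natural number.
\begin{enumerate}[\upshape(i)]
\item For every $X\in L_d$ and every real $t$,
\begin{equation}\label{eq:iso}
f_X(t)\ge\frac16\Big(\frac{J(u_X(t))}{d}\Big)^{3/2}.
\end{equation}
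\item For each $u\in[e^{-d},\frac12]$ there are $X\in L_d$ and $t\in\R$ such that $P(X>t)=u$, the function $f_X$ is continuous at $t$, and $f_X(t)\le C\,(J(u)/d)^{3/2}$.
\end{enumerate}
\end{theorem}

Thus, the infimum over $L_d$ of the p.d.f.\ at the median is of the order $d^{-3/2}$, whereas at the mean it is $e^{-3d+O(d^{1/3})}$. Integrating \eqref{eq:iso} gives a bound with explicit constants.

\begin{corollary}\label{cor:2}
If $X\in L_d$ and $0<\gamma\le u_X(0)$, then for every real $\de>0$
\[
P(0<X<\de)\ge\frac{\de}{6\,(d/J(\gamma))^{3/2}+\de/\gamma}.
\]
\end{corollary}

For $d=1$, Gr\"unbaum's inequality (see e.g.\ \cite[Lemma~5.4]{LV}) allows $\gamma=1/e$. So the right-hand side of \eqref{eq:pin} can be replaced by $\de/(27+e\de)$. The exponential distribution shows that the coefficient $e$ here cannot be decreased.

\bigskip

The closest earlier work for $d\ge2$ is that of Arutyunyan and Kosov \cite{AK}. They showed that $P(X>0)$ is bounded away from $0$ on each $L_d$. They also bounded the two-sided probability $P(|X|\le\de)$ from below, for small $\de$, in two cases:
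\begin{enumerate}[(i)]
\item for Gaussian $Y$ and any $d$, with a bound linear in $\de$ up to a logarithmic factor;
\item for any log-concave $Y$ and $d=2$.
\end{enumerate}
Theorem~\ref{th:1} removes the logarithmic factor in (i) and the restriction on the degree in (ii). The paper \cite{AK} also contains a Cheeger-type isoperimetric inequality for polynomial images of uniform distributions on convex bodies, with a constant depending on the dimension. Inequality \eqref{eq:iso} is an isoperimetric inequality for half-lines, with a different profile and with no dependence on the dimension. \emph{Upper} bounds on $P(|X|\le\de)$ are due to Carbery and Wright \cite{CW} and to Nazarov, Sodin, and Volberg \cite{NSV}.

For $d=1$, the least value of $f_X(0)$ is $1/\sqrt{12}$, attained by the uniform distribution (Fradelizi \cite{F}). Hence the value $1/e$ suggested in \cite[Conjecture~1.3]{pinelis} is too large. Exact tail bounds on $L_1$ can be found in \cite{pinelis2,GZ}.

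As in \cite{AK,CW,NSV}, we pass to dimension one by the localization method of Lov\'asz and Simonovits \cite{LS}, used here in the form given by Fradelizi and Gu\'edon \cite{FG}. The polynomials in the examples for Theorem~\ref{th:1} are of a type familiar from the Chebyshev--Markov theory of quadrature. For fixed weights on an interval, the least size of the set where a polynomial with zero mean is nonnegative was studied in \cite{AR,T}.

The powers of $d$ in Theorem~\ref{th:1} and Corollary~\ref{cor:1} have not been optimized, and we do not know the correct ones. Also, our optimality statements concern the whole class $L_d$. For a particular $Y$, say a Gaussian one, better bounds may hold.

\section{Proof of Theorem~\ref{th:1}}

We first collect some classical facts; see \cite{szego} and \cite[Chapter~5]{BE}. By the Gauss quadrature formula for the weight $x^\al e^{-x}$ on $(0,T)$,
\begin{equation}\label{eq:ray}
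\xi_d(T)=\max_r\frac{\int_0^Tx^{1+\al}r(x)^2e^{-x}\,dx}{\int_0^Tx^{\al}r(x)^2e^{-x}\,dx}
=\max_rE(W_r\mid W_r\le T).
\end{equation}
Here $r$ runs over the nonzero polynomials of degree less than $k$, and $W_r$ is a r.v.\ with p.d.f.\ proportional to $x^\al r(x)^2e^{-x}$ on $(0,\infty)$. In particular,
\begin{equation}\label{eq:xiT}
0<\xi_d(T)\le\min(T,\xi_d).
\end{equation}
Since $\xi_d(T)$ is continuous in $T$, the maximum in \eqref{eq:def} exists. Taking $T=1$ shows that $\eta_d\ge-1/2$.

The orthonormal polynomials $\pi_j$ for the weight $x^\al e^{-x}$ on $(0,\infty)$, with positive leading coefficients, satisfy
\begin{equation}\label{eq:rec}
x\pi_j=a_{j+1}\pi_{j+1}+b_j\pi_j+a_j\pi_{j-1},\qquad a_j=\sqrt{j(j+\al)},\quad b_j=2j+\al+1.
\end{equation}
The number $\xi_d$ is the largest eigenvalue of the symmetric tridiagonal matrix $M$ with diagonal entries $b_0,\dots,b_{k-1}$ and off-diagonal entries $a_1,\dots,a_{k-1}$.

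Finally, let $Q$ be a polynomial of degree at most $d$, and let $I$ be a compact interval of length $|I|$. Markov's inequality states that $\max_I|Q'|\le2d^2|I|^{-1}\max_I|Q|$. Applying it also to an antiderivative of $Q$ that is bounded on $I$ by $\frac12\int_I|Q|$, we get
\begin{equation}\label{eq:markov}
\max_I|Q|\le\frac{4d^2}{|I|}\int_I|Q|,\qquad \max_I|Q'|\le\frac{8d^4}{|I|^2}\int_I|Q|.
\end{equation}

\begin{lemma}\label{lem:asymp}
We have $1\le\xi_d\le2d-1$, and \eqref{eq:asymp} holds.
\end{lemma}

\begin{proof}
The diagonal entries of $M$ lie in $[1,d]$, and its off-diagonal entries lie in $[0,\frac{d-1}2]$. So, $1\le\xi_d\le2d-1$. By \eqref{eq:xiT}, $\eta_d\le\frac32\xi_d\le3d$.

In proving the lower bounds in \eqref{eq:asymp}, we may assume that $d$ is large. Let $m:=\lceil d^{1/3}\rceil$, so that $2\le m<k$. Put $v_j:=\sin^2\frac{\pi(k-j)}m$ for $k-m\le j\le k$ and $v_j:=0$ otherwise. Then $r:=\sum_jv_j\pi_j$ has degree less than $k$, and $\sum_jv_j^2\ge cm$. By \eqref{eq:rec}, the coefficient of $\pi_j$ in $(x-2d)r$ vanishes unless $k-m\le j\le k$, in which case it equals
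\[
a_jv_{j-1}+(b_j-2d)v_j+a_{j+1}v_{j+1}=\frac d2\,(v_{j-1}-2v_j+v_{j+1})+O(m)=O\Big(\frac d{m^2}+m\Big).
\]
Hence $E(W_r-2d)^2\le\rho^2$, where $\rho=Cd^{1/3}$. Take $T:=2d+2\rho$. Then $P(W_r\le T)\ge3/4$, and \eqref{eq:ray} gives
\[
\xi_d\ge\xi_d(T)\ge2d-\tfrac43\,E|W_r-2d|\ge2d-2\rho .
\]
Therefore $\eta_d\ge2\xi_d(T)-T/2\ge3d-5\rho$.
\end{proof}

The next lemma provides the two examples.

\begin{lemma}\label{lem:ex}
There exist $X_1$ and $X_2$ in $L_d$ such that $P(X_1>0)=e^{-\xi_d}$ and
\[
P(0<X_2<\de)\le C\,d^{5/2}e^{-\eta_d}\,\de\qquad\text{for all }\de>0.
\]
\end{lemma}

\begin{proof}
Take $T\in[1,\infty]$, and let $Y$ have the p.d.f.\ $e^{-x}/(1-e^{-T})\le2e^{-x}$ on $(0,T)$. Let $z:=\xi_d(T)$, and write the orthogonal polynomial that defines $z$ as $(x-z)r(x)$. Put
\[
q(x):=x^\al r(x)^2,\qquad Q(x):=(x-z)q(x),\qquad \si:=\sqrt{EQ(Y)^2}.
\]
Then $Q$ has degree $d$, and $EQ(Y)=0$ by orthogonality. So, $X:=Q(Y)/\si\in L_d$. All zeros of $q$ are real and less than $z$. Hence $q$ is positive, nondecreasing, and log-concave on $[z,\infty)$, and $X>0$ if and only if $Y>z$. The choice $T=\infty$ now gives $X_1$.

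For $X_2$, let $T$ be a maximizer in \eqref{eq:def}. Then $T\le8d$, because $\eta_d\ge-1/2$ and $z\le2d-1$. Since $Q(x)\ge q(z)(x-z)$ for $x\ge z$,
\begin{equation}\label{eq:ex1}
P(0<X<\de)\le2e^{-z}\,\frac{\si\de}{q(z)}.
\end{equation}

To bound $\si$, consider the polynomial $R:=(T-x)(q'-q)-q$, of degree at most $d$. We have
\[
\int_0^TR(x)e^{-x}\,dx=\int_0^T\big((T-x)q(x)e^{-x}\big)'\,dx=-Tq(0)\le0.
\]
The zeros of $x^\al(x-z)r(x)$ are the nodes of a quadrature formula for the weight $e^{-x}$ on $(0,T)$ which has positive coefficients and is exact up to degree $d$. It is the Gauss formula if $\al=0$ and the Gauss--Radau formula if $\al=1$. Now, $R$ vanishes at the zeros of $r$, and $R(0)=Tr(0)^2\ge0$ if $\al=1$. It follows that $R(z)\le0$, that is,
\[
(T-z)\Big(\frac{q'(z)}{q(z)}-1\Big)\le1.
\]
By the log-concavity of $q$, this implies $q(x)e^{-x}\le e\,q(z)e^{-z}$ for $x\in[z,T]$. Therefore
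\[
N:=\int_0^T|Q(x)|e^{-x}\,dx=2\int_z^T(x-z)q(x)e^{-x}\,dx\le e\,T^2q(z)e^{-z}.
\]
By \eqref{eq:markov}, $\max_{[0,T]}|Q|\le4d^2e^TN/T$, whence $\si^2\le8d^2e^TN^2/T$. So, by \eqref{eq:ex1},
\[
P(0<X<\de)\le C\,d\,T^{3/2}e^{T/2-2z}\,\de\le C\,d^{5/2}e^{-\eta_d}\,\de. \qedhere
\]
\end{proof}

We turn to the lower bound. The following two lemmas will show that a polynomial whose mean on $(0,T)$ is nearly zero must take substantial values of both signs on $[0,\xi_d(T)+1]$.

\begin{lemma}\label{lem:H}
There is a polynomial $H$ of degree at most $d$ such that $H\ge0$ on $[0,\infty)$,
\[
H(x)\ge e^x\quad\text{for }x\in[0,\xi_d+1],\qquad\text{and}\qquad\int_0^\infty H(x)e^{-x}\,dx\le200\,d^3.
\]
\end{lemma}

\begin{proof}
Let $(v_0,\dots,v_{k-1})$ be a unit eigenvector of $M$ for the eigenvalue $\xi_d$. Let $r:=\sum_jv_j\pi_j$ and $W:=W_r$. By \eqref{eq:rec}, $(x-\xi_d)r=a_kv_{k-1}\pi_k$. So, $EW=\xi_d$ and $E(W-\xi_d)^2\le a_k^2\le d^2$. By Cantelli's inequality,
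\[
P(W>\xi_d-\tfrac12)\ge\frac1{1+4d^2}\ge\frac1{5d^2}.
\]
Let $\lambda:=(\xi_d-\frac12)/(\xi_d+1)\in[\frac14,1)$. For $x\ge0$, the nonnegative function
\[
H(x):=25\,d^2e^{\lambda x}P(W>\lambda x)
\]
coincides with a polynomial of degree less than $d$. If $0\le x\le\xi_d+1$, then $x-\frac32\le\lambda x\le\xi_d-\frac12$, and so $H(x)\ge5e^{-3/2}e^x\ge e^x$. Finally,
\[
\int_0^\infty H(x)e^{-x}\,dx\le25\,d^2\int_0^\infty P(W>\lambda x)\,dx=\frac{25\,d^2\xi_d}\lambda\le200\,d^3. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sign}
Let $0<\tau<\infty$ and $b:=\min(\tau,\xi_d(\tau)+1)$. If a polynomial $q$ of degree at most $d$ is nonnegative on $[0,b]$, then
\[
\int_0^\tau|q(x)|e^{-x}\,dx\le4d\int_0^\tau q(x)e^{-x}\,dx.
\]
\end{lemma}

\begin{proof}
This is trivial if $b=\tau$. So, let $b=z+1$, where $z:=\xi_d(\tau)$. By the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{szego},
\[
q(x)=x^{1-\al}r_1(x)^2+(b-x)x^\al r_2(x)^2
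\]
for some real polynomials $r_1$ and $r_2$ with $\deg r_2<k$. Let
\[
I_1:=\int_0^\tau x^{1-\al}r_1(x)^2e^{-x}\,dx,\qquad I_2:=\int_0^\tau x^{\al}r_2(x)^2e^{-x}\,dx.
\]
By \eqref{eq:ray} and the inequality $|b-x|\le b+x$,
\[
\int_0^\tau q(x)e^{-x}\,dx\ge I_1+(b-z)I_2,\qquad \int_0^\tau|q(x)|e^{-x}\,dx\le I_1+(b+z)I_2.
\]
Since $b-z=1$ and $b+z\le2\xi_d+1\le4d$, the lemma follows.
\end{proof}

A \emph{needle} is a probability measure on a nondegenerate compact segment in $\R^n$ with a log-affine density. In a suitable affine parametrization, the segment is $[0,1]$ and the density is proportional to $e^{-\theta x}$ for some $\theta\ge0$. A polynomial on $\R^n$ of degree at most $d$ then becomes a polynomial in $x$ of degree at most $d$.

\begin{lemma}\label{lem:needle}
Let $\nu$ be a needle, and let $Q$ be a polynomial of degree at most $d$ with $\int Q\,d\nu=0$ and $\si:=(\int Q^2\,d\nu)^{1/2}>0$. Then for all $\de>0$
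\[
\nu(0<Q<\de)\ge c\,\min\Big(d^{-8}e^{-\xi_d},\ d^{-5}e^{-\eta_d}\,\frac\de\si\Big).
\]
\end{lemma}

\begin{proof}
Suppose first that $\theta\le1$. Then the density of $\nu$ on $[0,1]$ is at least $1/e$. For $N_0:=\int_0^1|Q|$ we thus have $N_0\le e\si$ and $\max_{[0,1]}Q\ge\frac12\int|Q|\,d\nu\ge N_0/(2e)$. Also, $Q$ has a zero in $[0,1]$, and $|Q'|\le8d^4N_0$ there by \eqref{eq:markov}. Hence
\[
\nu(0<Q<\de)\ge\frac{\min(\de,N_0/(2e))}{8e\,d^4N_0}\ge c\,d^{-4}\min(1,\de/\si).
\]
This is enough, because $\xi_d>0$ and $\eta_d\ge-1/2$.

Let now $\theta>1$. After rescaling, $\nu$ has the density $e^{-x}/(1-e^{-T})\ge e^{-x}$ on $[0,T]$, where $T=\theta>1$. We replace $T$ by a truncation point adapted to $Q$. Let
\[
N:=\int_0^T|Q(x)|e^{-x}\,dx,\qquad \ep:=\frac1{11d},\qquad \tau:=\min\Big(T,\ 2\ln\frac\si{\ep N}\Big).
\]
Since $N\le\si$, we have $\tau\ge1$. Moreover,
\begin{equation}\label{eq:tau}
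N\le\frac\si\ep\,e^{-\tau/2}\qquad\text{and}\qquad\int_\tau^T|Q(x)|e^{-x}\,dx\le\ep N.
\end{equation}
The first inequality holds by the definition of $\tau$. The second is trivial if $\tau=T$. If $\tau<T$, the Cauchy--Schwarz inequality bounds the integral by $\si e^{-\tau/2}=\ep N$.

Let $b:=\min(\tau,\xi_d(\tau)+1)\le\xi_d+1$ and $\kappa:=\ep/(200d^3)$. We claim that
\begin{equation}\label{eq:y}
Q(y)>\kappa Ne^{y}\quad\text{for some }y\in[0,b].
\end{equation}
Otherwise, with $H$ from Lemma~\ref{lem:H}, the polynomial $q:=\kappa NH-Q$ is nonnegative on $[0,b]$. By Lemma~\ref{lem:H}, \eqref{eq:tau}, and the condition $\int Q\,d\nu=0$,
\[
\int_0^\tau|q(x)|e^{-x}\,dx\ge(1-2\ep)N,\qquad\int_0^\tau q(x)e^{-x}\,dx\le2\ep N.
\]
Lemma~\ref{lem:sign} then gives $1\le(8d+2)\ep\le10/11$, which is false. This proves \eqref{eq:y}.

The same claim applies to $-Q$, so $Q$ has a zero in $[0,b]$. Let $z$ be such a zero nearest to $y$. Then $Q>0$ strictly between $z$ and $y$. For $x\in[0,T]$, apply \eqref{eq:markov} to an interval of length $1$ that contains $x$ and lies in $[0,T]$. This gives
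\begin{equation}\label{eq:Q'}
|Q'(x)|\le\Lambda Ne^x,\qquad\text{where }\Lambda:=8e\,d^4.
\end{equation}
If $|y-z|\le1$, then \eqref{eq:y} and \eqref{eq:Q'} yield $\kappa Ne^y<|y-z|\Lambda Ne^{y+1}$. So, in any case $|y-z|\ge\kappa/(e\Lambda)$. By \eqref{eq:Q'} again, $0<Q(x)<\de$ at each $x$ strictly between $z$ and $y$ such that $|x-z|<\de/(\Lambda Ne^b)$. The density of $\nu$ is at least $e^{-b}$ on $[0,b]$. Therefore
\[
\nu(0<Q<\de)\ge\min\Big(\frac{\kappa e^{-b}}{e\Lambda},\ \frac{\de e^{-2b}}{\Lambda N}\Big).
\]
The first entry of this minimum is at least $c\,d^{-8}e^{-\xi_d}$. By \eqref{eq:tau} and \eqref{eq:def}, the second entry is at least
\[
\frac{\ep\,\de}{e^2\Lambda\,\si}\,e^{\tau/2-2\xi_d(\tau)}\ge c\,d^{-5}e^{-\eta_d}\,\frac\de\si. \qedhere
\]
\end{proof}

To pass to $\R^n$, we use the following special case of \cite[Theorems~1 and~2]{FG}.

\begin{lemma}[Fradelizi--Gu\'edon]\label{lem:FG}
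Let $g$ and $h$ be bounded upper semicontinuous functions on a compact convex set $K\subset\R^n$. Suppose that
\begin{enumerate}[\upshape(a)]
\item $h(y)\le0$ for every $y\in K$ with $g(y)\ge0$;
\item $\int h\,d\nu\le0$ for every needle $\nu$ in $K$ with $\int g\,d\nu=0$.
\end{enumerate}
Then $\int h\,d\mu\le0$ for every log-concave probability measure $\mu$ on $K$ with $\int g\,d\mu\ge0$.
\end{lemma}

We also need the fact that, for positive $A$, $B$, and $\de$, the function
\begin{equation}\label{eq:phi}
\varphi(s):=\frac\de{A\sqrt s+B\de}
\end{equation}
is convex on $[0,\infty)$, being a decreasing convex function of the concave function $\sqrt s$. So, if $\ell$ is the affine function tangent to $\varphi$ at a point of $(0,\infty)$, then $\ell\le\varphi\le1/B$ on $[0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{th:1} and Corollary~\ref{cor:1}]
Inequalities \eqref{eq:asymp} were proved in Lemma~\ref{lem:asymp}. The upper bound in the corollary follows from Lemma~\ref{lem:ex}. So does the upper bound in \eqref{eq:main}, since $\min(e^{-\xi_d},e^{-\eta_d}\de)\le2p_d(\de)$.

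For the lower bounds, fix $\de>0$ and define $\varphi$ by \eqref{eq:phi} with
\[
A:=Cd^5e^{\eta_d},\qquad B:=Cd^8e^{\xi_d}.
\]
Here $C\ge1$ is so large that Lemma~\ref{lem:needle} yields $\nu(0<Q<\de)\ge\varphi(\si^2)$.

Let $\mu$ have a log-concave p.d.f.\ supported by a compact convex set $K$, and let $Q$ be a nonconstant polynomial of degree at most $d$ with $\int Q\,d\mu=0$. Let $\ell$ be tangent to $\varphi$ at $\int Q^2\,d\mu$. For $\ep>0$, consider the upper semicontinuous functions
\[
g:=Q,\qquad h:=\ell(Q^2)-1\{-\ep<Q<\de\}-Q/\de .
\]
Since $\ell\le1$ on $[0,\infty)$, we have $h\le0$ wherever $Q\ge0$. This verifies condition (a) of Lemma~\ref{lem:FG}, and also condition (b) for the needles on which $Q$ vanishes identically. For any other needle $\nu$ with $\int Q\,d\nu=0$, Lemma~\ref{lem:needle} gives
\[
\int h\,d\nu\le\varphi\Big(\int Q^2\,d\nu\Big)-\nu(0<Q<\de)\le0.
\]
So, $\int h\,d\mu\le0$. Letting $\ep\downarrow0$ and using $\mu(Q=0)=0$, we obtain
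\begin{equation}\label{eq:compact}
\mu(0<Q<\de)\ge\varphi\Big(\int Q^2\,d\mu\Big).
\end{equation}

Now let $X=Q(Y)\in L_d$. For large $j$, let $\mu_j$ be the conditional distribution of $Y$ given $|Y|\le j$, and apply \eqref{eq:compact} to $\mu_j$ and $Q-\int Q\,d\mu_j$. As $j\to\infty$, the measures $\mu_j$ converge in total variation to the distribution of $Y$, and $\int Q\,d\mu_j\to0$ and $\int Q^2\,d\mu_j\to1$. Since $X$ has no atoms, we get
\[
P(0<X<\de)\ge\varphi(1)=\frac{\de}{C\,(d^5e^{\eta_d}+d^8e^{\xi_d}\de)}.
\]
Both lower bounds follow.
\end{proof}

\section{Proof of Theorem~\ref{th:2}}

Write $\psi(u):=\frac16(J(u)/d)^{3/2}$. Note that $J$ increases on $[0,e^{-1/2}]\supset[0,\frac12]$ and decreases on $[e^{-1/2},1]$. We begin with an inequality of the Bernstein--Nikolskii type, with an explicit constant.

\begin{lemma}\label{lem:BN}
If $Q$ is a polynomial of degree at most $d$ and $0<x<b$, then
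\[
\big(x(b-x)\big)^{3/2}Q'(x)^2\le3d^3\int_0^bQ(y)^2\,dy.
\]
\end{lemma}

\begin{proof}
The polynomial $G(x):=\int_0^xy(b-y)Q'(y)^2\,dy$ has degree at most $2d+1$ and is nondecreasing on $[0,b]$. Bernstein's inequality, applied to $G-G(b)/2$, gives
\[
\sqrt{x(b-x)}\;G'(x)\le(d+\tfrac12)\,G(b).
\]
The Legendre polynomial of degree $j$ for $[0,b]$ is an eigenfunction of the operator $Q\mapsto-(y(b-y)Q')'$ with eigenvalue $j(j+1)$. Expanding $Q$ in these polynomials, we get $G(b)\le d(d+1)\int_0^bQ^2$. Finally, $(d+\frac12)d(d+1)\le3d^3$.
\end{proof}

\begin{lemma}\label{lem:needle2}
Let $\nu$ be a needle, let $Q$ be a polynomial of degree at most $d$, and let $\si:=(\int Q^2\,d\nu)^{1/2}$. Suppose that $\nu(Q\le t)>u$ and $\nu(Q\ge t+\de)>u$ for some $t\in\R$, $\de>0$, and $u\in(0,\frac12)$. Then
\[
\nu(t<Q<t+\de)\ge\psi(u)\,\de/\si .
\]
\end{lemma}

\begin{proof}
Let $w$ be the density of $\nu$ on $[0,1]$, proportional to $e^{-\theta x}$ with $\theta\ge0$, and let $S(x):=\int_x^1w$. The ratio
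\[
\frac{S(x)}{w(x)}=\int_0^{1-x}e^{-\theta y}\,dy
\]
decreases in $x$ and does not exceed $\min(1-x,1/\theta)$. Fix $x\in(0,1)$ and let $b:=x+S(x)/w(x)$. Then $b\le1$, and $w\ge w(x)/e$ on $[0,b]$. Hence $\int_0^bQ^2\le e\si^2/w(x)$. Also,
\[
\ln\frac1{S(x)}=\int_0^x\frac wS\le\frac{x\,w(x)}{S(x)},
\]
so that $x(b-x)\ge J(S(x))^2/w(x)^2$. Lemma~\ref{lem:BN} now yields
\begin{equation}\label{eq:point}
|Q'(x)|\le\sqrt{3e}\,\Big(\frac d{J(S(x))}\Big)^{3/2}\si\,w(x).
\end{equation}

Consider the interval $I:=\{x\colon\frac{2u}3\le S(x)\le1-\frac u3\}$. We have
\[
J\Big(\frac{2u}3\Big)\ge\frac23J(u),\qquad
J\Big(1-\frac u3\Big)\ge\frac56\sqrt{\frac u3}\ge\frac23\sqrt{\frac ue}\ge\frac23J(u).
\]
So, $J(S(x))\ge\frac23J(u)$ for $x\in I$. Since $\sqrt{3e}\,(3/2)^{3/2}<6$, it follows from \eqref{eq:point} that $|Q'|\le\si w/\psi(u)$ on $I$.

The complement of $I$ has $\nu$-measure $u$, so $I$ meets both $\{Q\le t\}$ and $\{Q\ge t+\de\}$. Hence $I$ contains an open interval $I_0$ on which $t<Q<t+\de$ and at whose endpoints $Q$ takes the values $t$ and $t+\de$. Then $\de\le\int_{I_0}|Q'|\le\si\,\nu(I_0)/\psi(u)$.
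\end{proof}

\begin{proof}[Proof of part (i) of Theorem~\ref{th:2}]
Let $X=Q(Y)\in L_d$. We may assume that $u_X(t)>0$. Take $\de>0$ and positive $u$ and $\ep$ with $u+\ep<u_X(t)$. Let $\mu_j$ be the conditional distribution of $Y$ given $|Y|\le j$, with $j$ so large that $v:=\mu_j(Q\le t)$ satisfies $\min(v,1-v)>u+\ep$.

Define $\varphi$ by \eqref{eq:phi} with $A:=1/\psi(u)$ and $B:=1/\ep$, and let $\ell$ be tangent to $\varphi$ at $\int Q^2\,d\mu_j$. We apply Lemma~\ref{lem:FG} to
\[
g:=1\{Q\le t\}-v,\qquad h:=v+\ell(Q^2)-1\{Q<t+\de\}.
\]
If $g(y)\ge0$, then $Q(y)\le t$, and so $h(y)\le v+\ep-1\le0$. Next, let $\nu$ be a needle with $\nu(Q\le t)=v$, and let $\si:=(\int Q^2\,d\nu)^{1/2}$. Either $\nu(t<Q<t+\de)\ge\ep$, or the conditions of Lemma~\ref{lem:needle2} hold. In both cases $\nu(t<Q<t+\de)\ge\varphi(\si^2)$, and therefore
\[
\int h\,d\nu=\ell(\si^2)-\nu(t<Q<t+\de)\le0.
\]
Thus $\int h\,d\mu_j\le0$, that is, $\mu_j(t<Q<t+\de)\ge\varphi(\int Q^2\,d\mu_j)$. Letting $j\to\infty$, we get
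\[
P(t<X<t+\de)\ge\frac\de{1/\psi(u)+\de/\ep}\qquad\text{for all }\de>0.
\]
So, $f_X(t)\ge\psi(u)$ for every $u\in(0,u_X(t))$, and \eqref{eq:iso} follows.
\end{proof}

\begin{proof}[Proof of part (ii) of Theorem~\ref{th:2}]
If $d=1$, then $J(u)\ge1/e$, and a uniformly distributed $X$ will do. Let $d\ge2$. Define $T$ by $e^T=1+(e-1)/u$, put $z:=T-1$, and let $Y$ have the p.d.f.\ $e^{-x}/(1-e^{-T})\le2e^{-x}$ on $(0,T)$. Then
\begin{equation}\label{eq:z}
P(Y>z)=u,\qquad \tfrac25\le z\le\ln(1/u)\le d,\qquad e^{-z}\le2u.
\end{equation}
Let $m:=\lceil z/2\rceil$ and $l:=\lfloor(d-1-m)/4\rfloor$. Since $m\le\lceil d/2\rceil\le d-1$, we have $l\ge0$ and $l+1\ge(d-m)/4\ge d/12$. For $x\in[0,T]$,
\begin{equation}\label{eq:mono}
(x/z)^{2m}e^{-x}\le e^{-z}\exp\{(2m/z-1)(x-z)\}\le e^{-z}e^{2/z}\le Ce^{-z}.
\end{equation}

Next, we construct a polynomial concentrated near $z$. Write $x=\frac T2(1+\cos\omega)$ with $\omega\in[0,\pi]$. Let $\omega_0$ correspond to $x=z$, and let $s:=|\omega-\omega_0|$. Put
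\[
D(\omega):=\frac{\sin((l+\frac12)\omega)}{(2l+1)\sin(\omega/2)},\qquad
R(x):=D(\omega-\omega_0)^4+D(\omega+\omega_0)^4 .
\]
The last expression is an even trigonometric polynomial in $\omega$ of degree at most $4l$. So, $R$ is a polynomial in $x$ of degree at most $4l$. We have $R(z)\ge1$. The distance from $\omega+\omega_0$ to $2\pi\mathbb Z$ is at least $s$, and hence
\[
0\le R(x)\le C(1+sd)^{-4}.
\]
Further, $\frac T2\sin\omega_0=\sqrt{z(T-z)}=\sqrt z$, and $T\le Cd\sqrt z$ by \eqref{eq:z}. Therefore
\[
\Big|\frac{dx}{d\omega}\Big|\le\sqrt z+\frac{Ts}2\le C\sqrt z\,(1+sd),\qquad |x-z|\le C\sqrt z\,s\,(1+sd).
\]
It follows that
\begin{equation}\label{eq:bump}
\int_0^T(x-z)^2R(x)^2\,dx\le Cz^{3/2}\int_0^\infty\frac{s^2}{(1+sd)^5}\,ds\le C\,\frac{z^{3/2}}{d^3}.
\end{equation}

Now let
\[
Q(x):=(x-z)\big((x/z)^mR(x)+\ep\big),
\]
which has degree at most $1+m+4l\le d$. By \eqref{eq:mono} and \eqref{eq:bump}, we can choose $\ep>0$ so small that
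\[
\si^2:=\operatorname{Var}Q(Y)\le EQ(Y)^2\le Ce^{-z}z^{3/2}d^{-3}.
\]
Let $X:=(Q(Y)-EQ(Y))/\si\in L_d$ and $t:=-EQ(Y)/\si$. The only zero of $Q$ in $[0,T]$ is $z$, and $Q'(z)\ge1$. Hence $P(X>t)=P(Y>z)=u$, and $f_X$ is continuous at $t$. By \eqref{eq:z},
\[
f_X(t)\le\frac{2e^{-z}\si}{Q'(z)}\le C\Big(\frac{e^{-z}\sqrt z}d\Big)^{3/2}\le C\Big(\frac{J(u)}d\Big)^{3/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Let $V(t):=1-P(0<X<t)/\gamma$ for $t\ge0$. If $V(\de)\le0$, there is nothing to prove. Otherwise, for $t\in[0,\de]$ we have $0<V(t)\le1$ and $u_X(t)\ge\gamma V(t)$. So, by \eqref{eq:iso}, for almost all $t\in[0,\de]$,
\[
-\gamma V'(t)=f_X(t)\ge\psi(\gamma V(t))\ge\psi(\gamma)V(t)^{3/2}.
\]
Integrating, we get $V(\de)^{-1/2}\ge1+\psi(\gamma)\de/(2\gamma)$, whence $1/V(\de)\ge1+\psi(\gamma)\de/\gamma$. Thus
\[
P(0<X<\de)=\gamma\,(1-V(\de))\ge\frac\de{1/\psi(\gamma)+\de/\gamma}. \qedhere
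\]
\end{proof}

\end{document}
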